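\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{Rendezvous on the Line with a Slow Partner:\\
Tight Orders for the Gain from Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players with maximal speeds $1$ and $v<1$ want to meet on the line in
least expected time. They face random directions and their initial distance
has a known law with finite mean. We determine, up to constant factors as
$v\to0$, the largest fraction of time, over all such laws, that they can save
on the best wait-for-mummy strategy. It is $\Theta(v^2)$ without markers,
$\Theta(v^{3/2})$ if only the fast player holds markers, and $\Theta(v)$ if the
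slow player or both hold them. If the slow player may be more likely to start
on one side than on the other, the middle order becomes $\Theta(v/\ln(1/v))$
and the other two do not change. The lower bounds on the meeting time allow
any number of markers. The order $v^{3/2}$ is reached with one marker and three
possible distances. Thus a marker held by the fast player, which Leone and Cohen
found useless at low speeds when the distance is known, can account for almost
all of the saving when it is random.
\end{abstract}

\section{Introduction}
In the asymmetric rendezvous problem on the line, due to Alpern and Gal
\cite{AG95}, two players without a common sense of direction agree on a pair of
strategies and try to meet as early as possible on average. The simplest
agreement is \emph{wait for mummy}: one player stands still and the other solves
the linear search problem of \cite{Beck}. With unit speeds and a known distance
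$D$ this takes $2D$, whereas the optimum is $13D/8$ \cite{AG95}. For a random
distance and equal speeds, Gal \cite{Gal} proved that standing still throughout
is never optimal, and Alpern and Beck \cite{AB} showed that the problem is
equivalent to a search on two lines with a shared speed.

Markers left at the starting points were studied by Baston and Gal \cite{BG}.
Leone and Alpern \cite{LA18} let the players choose the dropping time, and
obtained the value $3D/2$ with a single marker. They also treated markers whose
discovery ends the game \cite{LA16}. On the cycle, the worst-case effect of
marks for players of different speeds is analysed in \cite{FKKR}.

The work closest to ours is that of Leone and Cohen \cite{LC}, who consider a
known distance, speeds $1$ and $v$, and one marker. They make three
observations with the help of linear programs. Without the marker, the slow
player should begin by waiting when $v$ is below about $0.618$; see also
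\cite[Chapter 17.1]{AGbook}. A marker held by the slow player helps even at
very low speeds. A marker held by the fast player does not help when $v$ is
below about $0.805$.

Two other topics supply ideas that we use. One is the search for a target that
moves towards the origin, whose worst-case ratio is found in \cite{CKKM}. The
other is the trade-off between the cost of a search under a given prior and its
worst-case ratio \cite{ALP,AS}.

\section{Our contributions}
We ask how far the savings found in \cite{LC} can be increased if the supply of
markers is unlimited and the initial distance has an arbitrary law with finite
mean. Let $L$ be the least expected time when the slow player stands still and
$R$ the rendezvous value. The table gives the order, as $v\to0$, of the supremum
of $1-R/L$ over all laws. The first row is the setting of \cite{AG95,LC}.

\begin{center}
\begin{tabular}{l|ccc}
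Markers held by & nobody & fast player & slow player, or both\\ \hline
Sides equally likely & $v^2$ & $v^{3/2}$ & $v$\\
Arbitrary starting law & $v^2$ & $v/\ln(1/v)$ & $v$\\ \hline
Theorem & \ref{th:none} & \ref{th:fast} & \ref{th:slow}
\end{tabular}
\end{center}

With a known distance, the strategies of \cite{LC} save a fraction
$v^2/2+O(v^3)$ without marker and $v/6+O(v^2)$ with a marker held by the slow
player. By the outer columns, no law and no number of markers improves these
orders. The middle column is our main result, and it is invisible when the
distance is known. We also prove that the markers of the fast player are useless
whenever every possible starting point has probability at least $4v/(1+v)$, and
that this threshold has the right order as $v\to0$
(Theorem~\ref{th:useless}).

We know of no earlier bounds of these orders for general laws. Without markers,
the reduction of \cite{AB} adapts to give $R\ge L/(1+v)$, which is of first
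order only. Our constants are explicit but crude, so the results are informative
for small $v$. We do not determine the best constants. No proof relies on a
computer.

\section{Problem formulation}
Let $\F(\alpha)$ be the set of $\alpha$-Lipschitz functions on $[0,\infty)$ that
vanish at $0$, and let $0<v<1$. The fast player starts at $0$ and his forward
direction is called positive. The slow player starts at a random point $X\ne0$
of known law, with $\E|X|<\infty$. Her forward direction $\omega=\pm1$ is
uniform and independent of $X$. The law is \emph{symmetric} if $X$ and $-X$ have
the same law. A pair $(x,\omega)$ is an \emph{agent}.

The players choose default paths $f\in\F(1)$ and $g\in\F(v)$. The fast player is
at $f(t)$ and the slow player at $X+\omega g(t)$, each until finding a marker of
the other. After that the finder may move in any way within the speed bound. A
holder has an unlimited supply of markers, which may carry messages and are
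handled only by their owner. All that the lower bounds use is that \emph{a marker
lies at a point already visited by its owner}.

We write $T_\omega(x)$ for the meeting time with agent $(x,\omega)$. The infimum
of $\E\,T_\omega(X)$ is denoted by $R_0$, $R_F$, $R_S$ or $R_{FS}$ when the
markers are held by nobody, the fast player, the slow player or both.
Randomization does not lower these values. If $t_h(x)$ is the first time at which
a path $h$ visits $x$, the value of wait for mummy is
\[
L=\inf\{\E\,t_h(X):h\in\F(1)\}.
\]
It satisfies $\E|X|\le L\le9\E|X|$ \cite{BN}, and it bounds the four rendezvous
values from above.

A \emph{zigzag} is a unit-speed path that goes alternately to the two sides of
the origin, to distances $y_1,\dots,y_n$ with $y_j>y_{j-2}$, where
$y_{-1}=y_0=0$. A point $x$ \emph{belongs to leg $j$} if it is on the side of the
$j$th endpoint and $y_{j-2}<|x|\le y_j$. It is then reached at time
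\begin{equation}\label{eq:Z}
Z(x)=|x|+2\sum_{i<j}y_i .
\end{equation}
Zigzags are always required to cover the support of $X$. When the support is
finite, any path that visits all of it can be shortened to a zigzag with
endpoints in the support, without delaying any of these visits.

\begin{proposition}\label{prop:finite}
Let $R$ be one of the four values and $c>0$. If $R\ge cL$ for every law with
finite support, then $R\ge cL$ for every law. The same holds within the class of
symmetric laws.
\end{proposition}
\begin{proof}
Fix a law $\nu$ and a strategy of finite cost. Let $\nu_n$ be the empirical law
of $n$ independent samples, symmetrized if $\nu$ is symmetric. Almost surely
$\nu_n\to\nu$ weakly and the cost of the strategy under $\nu_n$ tends to its cost
under $\nu$. So it suffices to show $\liminf L(\nu_n)\ge L(\nu)$. Take paths
$h_n$ within $1/n$ of optimal for $\nu_n$. Along a subsequence that attains the
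lower limit, $h_n\to h\in\F(1)$ locally uniformly. If $x_n\to x$, then
$\liminf t_{h_n}(x_n)\ge t_h(x)$. Skorokhod's representation and Fatou's lemma
finish the proof.
\end{proof}

\emph{In the proofs of lower bounds we therefore assume that the support is
finite and that all meeting times are finite.}

Let $\theta(x)$ be the first time $t$ with $\sgn(x)f(t)+vt=|x|$. Before that time
the fast player can find neither his partner nor one of her markers. Hence,
whoever holds markers,
\begin{equation}\label{eq:theta}
\min\{T_+(x),T_-(x)\}\ge\theta(x).
\end{equation}

\begin{proposition}\label{prop:toward}
For a law with finite support and any $f\in\F(1)$, we have
$\E\,\theta(X)\ge(1-18v)L$.
\end{proposition}
\begin{proof}
We may assume that $v<1/18$ and that $\theta$ is finite. On each side $\theta$
increases with $|x|$. List the support in order of $\theta$ and cut the list into
maximal runs of equal sign. The moduli $y_j$ of the last points of the runs
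define a zigzag. Put
\[
q=\frac{1-v}{1+v},\qquad S_{-1}=S_0=0,\qquad S_j=y_j+qS_{j-1}.
\]
The functions $t\pm f(t)$ are nondecreasing, and for $x>0$ and $\theta=\theta(x)$,
\[
(1+v)\theta=x+(\theta-f(\theta)),\qquad
\theta+f(\theta)=\frac{2x}{1+v}+q\,(\theta-f(\theta)).
\]
The mirror identities hold for $x<0$. By induction on $j$, every $x$ in run $j$
satisfies $\theta-\sgn(x)f(\theta)\ge2S_{j-1}/(1+v)$. Therefore
\begin{equation}\label{eq:disc}
(1+v)^2\,\E\,\theta(X)\ge\E|X|+2C,\qquad C=\sum_{k=1}^{n-1}\pi_kS_k,
\end{equation}
where $\pi_k$ is the probability of leg $k+1$. Now replace the zigzag by one that
minimizes $C$ among the finitely many zigzags with endpoints in the support.
Inequality \eqref{eq:disc} remains true, and all $\pi_k$ are positive.

Put $m_k=S_k-S_{k-2}$, $m_0=0$ and $Q_k=\sum_{i\ge k}q^{i-k}\pi_i$. Then
\[
m_k-qm_{k-1}=y_k-y_{k-2}>0,\qquad Q_k-qQ_{k+1}=\pi_k>0 .
\]
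For $1\le k\le n-2$, delete $y_k$ and $y_{k+1}$, appending $y_{n-1}$ at the end
if $k=n-2$. Consider the term $S_{j-1}$ charged in $C$ to a point of the old leg
$j$. It is unchanged for $j\le k$, it grows by $y_{k+2}-y_k$ for $j=k+1$, and it
drops by $q^im_{k+1}$ for $j=k+2+i$. By minimality,
\[
\Bigl(\frac{Q_k}{Q_{k+1}}-q\Bigr)\Bigl(\frac{m_{k+2}}{m_{k+1}}-q\Bigr)\ge1,
\quad\text{so that}\quad
\frac{Q_k}{Q_{k+1}}\cdot\frac{m_{k+2}}{m_{k+1}}\ge(1+q)^2 .
\]
Let $1\le i<k\le n-1$. Multiply these inequalities for the indices
$i,\dots,k-2$, together with $m_{i+1}/m_i\ge q$ and $Q_{k-1}/Q_k\ge q$. This gives
$m_kQ_i/(m_iQ_k)\ge q^2(1+q)^{2(k-i-1)}$. With $c_k=m_kQ_k$ we obtain
\[
m_iQ_k\le\frac{c_i+c_k}{2q(1+q)^{k-i-1}}.
\]
Also $\sum_kc_k\le\sum_k\pi_k(S_k+S_{k-1})\le(1+1/q)C$, and
\[
\sum_{i\le k}y_i-S_k=(1-q)\sum_{i<k}S_i\le(1-q)\sum_{i<k}(k-i)m_i .
\]
Since $\pi_k\le Q_k$ and $\sum_{r\ge1}r(1+q)^{1-r}=(1+q)^2/q^2$, it follows that
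\[
\sum_k\pi_k\sum_{i\le k}y_i-C\le\frac{(1-q)(1+q)^3}{q^4}\,C
=\frac{16v}{(1-v)^4}\,C .
\]
By \eqref{eq:Z} and \eqref{eq:disc},
\[
L\le(1+v)^2\Bigl(1+\frac{16v}{(1-v)^4}\Bigr)\E\,\theta(X)
\le\frac{\E\,\theta(X)}{(1-2v)(1-16v)}\le\frac{\E\,\theta(X)}{1-18v}.\qedhere
\]
\end{proof}

\section{The problem without marker}
As in \cite{AB}, we view the relative motions $f-g$ and $f+g$ as two searchers.
Each gets its own clock,
\[
V_\omega(t)=t+\omega e(t),\qquad
e(t)=\frac12\int_0^t\bigl(|f'-g'|-|f'+g'|\bigr).
\]
Almost everywhere $|e'|\le v$ and
$|f'-\omega g'|=\max(|f'|,|g'|)+\omega e'\le V_\omega'$. Thus $V_\omega$ is
strictly increasing, and $f-\omega g$ has speed at most $1$ in the clock
$V_\omega$.

One clock gains what the other loses. The pair can profit from this only if
$T_+$ and $T_-$ are far apart, which Proposition~\ref{prop:toward} limits. The
next statement makes this precise, with or without markers.

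\begin{proposition}\label{prop:avg}
Let the support be finite and $\delta\ge0$. If a strategy satisfies
$\E\,V_\omega(T_\omega(X))\ge(1-\delta)L$ for each fixed $\omega$, then its
expected meeting time $M$ is at least $(1-\delta-18v^2)L$.
\end{proposition}
\begin{proof}
Average over $\omega$, then use \eqref{eq:theta} and
Proposition~\ref{prop:toward}:
\begin{align*}
(1-\delta)L&\le M+\tfrac12\E[e(T_+)-e(T_-)]\le M+\tfrac v2\E|T_+-T_-|\\
&=M+v\bigl(M-\E\min\{T_+,T_-\}\bigr)\le(1+v)M-v(1-18v)L .
\end{align*}
Hence $M\ge L-(\delta+18v^2)L/(1+v)$.
\end{proof}

Without markers, $f-\omega g$ visits $x$ at the meeting time, so the hypothesis
holds with $\delta=0$.

For the converse we recall the strategy of \cite{AGbook,LC} for $X=\pm1$ with
equal probabilities, where $L=2$. The fast player goes to $1$ and then runs
backward. The slow player waits until time $1$, walks forward for a time
$2/(1+v)$ and then reverses. The meeting times are $1$, $1$, $1+2/(1+v)$ and
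$1+2/(1+v)+4v/(1+v)^2$, with mean $2-v^2/(1+v)^2$. This establishes the first
column of the table.

\begin{theorem}\label{th:none}
For every law, $R_0\ge(1-18v^2)L$. For a known distance and equally likely sides,
$R_0\le(1-v^2/8)L$.
\end{theorem}

\section{The problem with markers held by the slow player}
Inequality \eqref{eq:theta} and Proposition~\ref{prop:toward} give
$R_{FS}\ge(1-18v)L$. We show that a saving of this order is available for
\emph{every} symmetric law.

First, the wandering of the slow player costs only a second-order term. Suppose
that $g\in\F(v)$ and $|g(t)|\le ct$ with $c\le v$. For $A\ge0$, let $t_\pm$ solve
$t_\pm=A\pm g(t_\pm)$. Then $t_++t_-\le2A+v|t_+-t_-|$ and
$|t_+-t_-|\le c(t_++t_-)$, so
\begin{equation}\label{eq:twins}
\frac{t_++t_-}2\le\frac A{1-cv}.
\end{equation}

Let the slow player follow the doubling path of \cite{BN}, which is linear
between the values $g(3\cdot2^k)=(-2)^kv$, $k\in\mathbb Z$. She drops a marker at
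every turn. Then $|g(t)|\le vt/3$ and $g([0,t])\supseteq[-vt/9,vt/9]$. Given a
search path $h$, put $\kappa=1+v/9$ and $f(t)=h(\kappa t)/\kappa$. On finding a
marker the fast player runs on at full speed.

Let $x>0$ and $t_0=t_h(x)$. At time $t_0/\kappa$ the path $f$ is at $x/\kappa$,
and $x-x/\kappa\le vt_0/(9\kappa)$. So by then the fast player has met his
partner or found a marker. Up to the meeting, his position at time $t$ is
therefore at least
\[
\frac x\kappa+t-\frac{t_0}\kappa=x+t-A,\qquad\text{where }
A=|x|+\frac{t_h(x)-|x|}\kappa .
\]
Thus $T_\pm(x)\le t_\pm$, and \eqref{eq:twins} applies with $c=v/3$. The case
$x<0$ is the mirror image. As $t_h(x)+t_h(-x)\ge4|x|$, a symmetric law has
$\E|X|\le\E\,t_h(X)/2$. The expected meeting time is then at most
\[
\frac{1-v/(18+2v)}{1-v^2/3}\;\E\,t_h(X),
\]
and the fraction is at most $1-v/30$ when $v\le1/16$. We have obtained the
following.

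\begin{theorem}\label{th:slow}
For every law, $R_S\ge R_{FS}\ge(1-18v)L$. For every symmetric law and
$v\le1/16$, $R_S\le(1-v/30)L$.
\end{theorem}

\section{The problem with markers held by the fast player}
Here the slow player may reach a marker long after it was dropped. We first
study a searcher who gets credit for such old near misses. Define
\[
\varphi(u)=10\sqrt u\ \text{ for symmetric laws},\qquad
\varphi(u)=\frac{13}{\ln(1/u)}\ \text{ for arbitrary laws}.
\]
The next proposition is the only place where the two cases are treated
differently. Its proof modifies a search, at small cost, so that it also has a
bounded worst-case ratio, in the spirit of \cite{ALP,AS}.

\begin{proposition}\label{prop:miss}
Let the support be finite, $0<u<1$ and $h\in\F(1)$. Suppose that each $x$ in the
support is within distance $u\,t(x)$ of $h([0,t(x)])$, for some time $t(x)\ge0$.
Then $\E\,t(X)\ge(1-\varphi(u))L$.
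\end{proposition}
\begin{proof}
We may assume $\varphi(u)<1$. For $0<\delta<1$ let
$h_\delta(t)=h((1-\delta)t)/(1-\delta)$. If $u\,t(x)\le\delta|x|$, then $h_\delta$
reaches $x$ by time $t(x)/(1-\delta)$.

\emph{Symmetric laws.} Let $B$ be a finite set of positive numbers, and let $d$
range over the possible distances, all at most $\max B$. Consider the zigzag that
uses the elements of $B$ in increasing order and repeats the last one. Its mean
time to reach $\pm d$ is
\begin{equation}\label{eq:bid}
c_B(d)=d+2\sum_{a\in B,\ a<d}a+\min\{a\in B:a\ge d\}.
\end{equation}
Conversely, take any zigzag and let $j$ be the first index with $y_j\ge d$. Its
mean time to reach $\pm d$ is at least $d+2\sum_{i<j}y_i+y_j$. This is at least
$c_B(d)$, where $B$ is the set of those $y_i$ that exceed all earlier terms.

Take $\varepsilon=2\sqrt u<1/5$ and $\delta=2\varepsilon$. After the last of the
times $t(x)/(1-\delta)$, alter $h_\delta$ so that it visits the whole support.
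Shorten it to a zigzag and form $B$ as above. Put $\bar t(d)=(t(d)+t(-d))/2$. If
$\bar t(d)\le4d/\varepsilon$, then $u\,t(\pm d)\le\delta d$, and so
$c_B(d)\le\bar t(d)/(1-2\varepsilon)$.

We change $B$ twice. First, for each $a\in B$, add those of
$\varepsilon a,\varepsilon^2a,\dots$ that exceed the predecessor of $a$. For
$a=\min B$, add those that are at least the smallest distance. This multiplies
$c_B(d)$ by at most $1+2\varepsilon/(1-\varepsilon)$ and makes the minimum in
\eqref{eq:bid} at most $d/\varepsilon$. Second, round each element up to an
integer power of $1+\varepsilon$, merging repetitions. This costs a factor of at
most $1+\varepsilon$. The resulting set $B'$ satisfies, for every $d$,
\[
c_{B'}(d)\le d+\frac{2(1+\varepsilon)d}\varepsilon+
\frac{(1+\varepsilon)d}\varepsilon\le\frac{4d}\varepsilon .
\]
So, whether or not $\bar t(d)\le4d/\varepsilon$,
\[
\bar t(d)\ge\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)^2}\,
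c_{B'}(d)\ge(1-5\varepsilon)\,c_{B'}(d).
\]
Taking expectations gives the claim.

\emph{Arbitrary laws.} Take $K=u^{-1/2}>600$ and $\delta=6\sqrt u$. We use a
randomly shifted geometric sequence, as in \cite{BN}. Let $r_n=K^{n+U}$ for
$n\in\mathbb Z$, with $U$ uniform on $[0,1]$. Interrupt $h_\delta$ at each of its
times $r_n$ by a closed tour of $[-r_n,r_n]$, which has length $4r_n$. The tours
inserted up to its time $t$ have expected total length $4t/\ln K$. If
$t(x)\le6K|x|$, the new path therefore reaches $x$ in expected time at most
$(1+4/\ln K)\,t(x)/(1-\delta)$.

The same bound holds if $t(x)>6K|x|$. Indeed, the first tour with $r_n\ge|x|$
ends by time $K|x|\bigl(1+4K/(K-1)\bigr)\le6K|x|$. Hence
$\E\,t(X)\ge\bigl(1-6\sqrt u-8/\ln(1/u)\bigr)L$, and $6\sqrt u\le5/\ln(1/u)$.
\end{proof}

\paragraph{From a strategy to a zigzag.}
Assume for now that $v\le1/4000$, and put $w=v/(1-v)$. For a zigzag, let
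$\ell_j=y_{j-1}+y_j$ be the length of leg $j$, with $\ell_0=0$. Call a point $x$
of leg $j$ \emph{close} if
\[
|x|-y_{j-2}\le30w\,\ell_{j-1},
\]
so that it was narrowly missed on the previous visit to its side. Call a leg
\emph{thin} if its endpoint is close. For $x$ in leg $j$ define
\[
\rho(x)=\sum_{i<j,\ i\text{ thin}}\ell_{i-1}
+\mathbf 1[x\text{ is close}]\,\ell_{j-1}.
\]
We show that markers save time only in proportion to $w\rho$, and then that
$\rho$ is small on average for any good zigzag.

\begin{proposition}\label{prop:sim}
Let the support be finite and $v\le1/4000$. Take a strategy with finite meeting
times in which only the fast player uses markers. For each $\omega$ there is a
zigzag such that, on the support,
\[
Z(x)\le V_\omega(T_\omega(x))+24w\,\rho(x).
\]
\end{proposition}
\begin{proof}
Measure time by the clock $V_\omega$, write $g$ for $\omega g$, and write $T(x)$
for the meeting time. Then $z=f-g$ is $1$-Lipschitz. The slow player, on or off
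her default path, has speed at most $w$. The fast player always follows $f$.
Statements made for $x>0$ have mirror images for $x<0$.

\emph{Step 1: one agent.} Define the continuous nondecreasing functions
\[
N_\pm(t)=\max_{0\le s\le r\le t}\pm\bigl(f(s)-g(r)\bigr).
\]
Let $x>0$ and $T=T(x)$, and let $\tau$ be the first time at which $N_+=x$. Before
$\tau$ the slow player is to the right of every point visited so far by the fast
player. So she follows her default path until $\tau$, and $\tau\le T$. There is
an $s\le\tau$ with
\begin{equation}\label{eq:s}
f(s)=x+g(\tau)=\max_{[0,\tau]}f .
\end{equation}
At any $t\in[\tau,T]$ she is within $w(t-\tau)$ of $f(s)$ and not to the left of
$f(t)$. Hence
\begin{equation}\label{eq:fT}
|f(T)-f(s)|\le w(T-\tau),\qquad \max_{[0,T]}f\le f(s)+w(T-\tau).
\end{equation}
Put $y(x)=N_+(T)$ and $\eta(x)=y(x)-z(T)$. From \eqref{eq:s} and \eqref{eq:fT},
\begin{equation}\label{eq:eta}
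x\le y(x)\le x+2w(T-\tau),\qquad 0\le\eta(x)\le4w(T-\tau).
\end{equation}

\emph{Step 2: the zigzag.} Scan the support in order of $T$. Keep $x$ unless some
$x'$ of the same sign with $y(x')\ge|x|$ has already been kept. Cut the list of
kept points into maximal runs of equal sign. Let $T_j$, $y_j$, $\eta_j$ and
$z_j=y_j-\eta_j$ be the values of $T(x)$, $y(x)$, $\eta(x)$ and $\sgn(x)z(T(x))$
at the last point of run $j$. All of them are $0$ for $j\le0$. The $y_j$ define a
zigzag.

For a kept point $x>0$ in run $j$ we have $x>y_{j-2}=N_+(T_{j-2})$, and so
$\tau>T_{j-2}$. Define its slack
\[
\sigma(x)=T-T_{j-1}-\bigl(z(T)+z_{j-1}\bigr)\ge0 .
\]
Let $\sigma_j$ be the slack of the last point of run $j$, with $\sigma_0=0$.
Summing the slacks and using \eqref{eq:Z},
\begin{equation}\label{eq:balance}
Z(y(x))-T=2\sum_{i<j}\eta_i+\eta(x)-\sum_{i<j}\sigma_i-\sigma(x).
\end{equation}

\emph{Step 3: a dichotomy.} For such an $x$, put $\sigma=\sigma_{j-1}+\sigma(x)$.
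We claim that at least one of the following holds:
\[
\text{(a) }\ \eta(x)\le\sigma/4;\qquad
\text{(b) }\ y(x)\text{ is close and }\eta(x)\le12w\,\ell_{j-1}.
\]
Suppose first that $s\ge T_{j-1}$. By \eqref{eq:fT}, $z(T)-z(s)\le2w(T-s)$. As
$t-z(t)$ is nondecreasing, $\sigma(x)\ge(1-2w)(T-s)\ge16w(T-\tau)$, and (a)
follows from \eqref{eq:eta}.

Suppose now that $s<T_{j-1}$, and put $\lambda=T-T_{j-2}$. Then
$\eta(x)\le4w\lambda$, so we may assume $\sigma<16w\lambda$. If $s\le T_{j-2}$,
then $f(s)-g(T_{j-2})\le y_{j-2}$ by the definition of $N_+$. If $s>T_{j-2}$,
then during $[T_{j-2},T_{j-1}]$ the path $z$ goes from $z_{j-2}$ through $z(s)$
to $-z_{j-1}$, and so $f(s)-g(s)\le z_{j-2}+\sigma_{j-1}/2$. In both cases
\[
x=f(s)-g(\tau)\le y_{j-2}+\sigma/2+w(\tau-T_{j-2}).
\]
With \eqref{eq:eta} this gives
$y(x)-y_{j-2}\le\sigma/2+2w\lambda\le10w\lambda$. Moreover
\[
\lambda=\sigma+z_{j-2}+2z_{j-1}+z(T)
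\le\sigma+2\ell_{j-1}+\bigl(y(x)-y_{j-2}\bigr)\le2\ell_{j-1}+26w\lambda .
\]
Thus $\lambda\le3\ell_{j-1}$, and (b) follows.

\emph{Step 4: summation.} Apply the dichotomy to each $\eta$ in
\eqref{eq:balance}. The terms of type (a) use each slack at most twice, each time
with a coefficient of at most $1/2$, so the slacks absorb them. The terms of type
(b) add up to at most $24w\rho(y(x))$. Hence
$Z(y(x))\le T(x)+24w\rho(y(x))$ for every kept $x>0$.

Finally let $x>0$ be any point of the support, and let $x'$ be the first positive
kept point with $y(x')\ge x$. Then $T(x')\le T(x)$, and $x$ and $y(x')$ belong to
the same leg. So $Z(x)\le Z(y(x'))$ and $\rho(x)\ge\rho(y(x'))$, which completes
the proof.
\end{proof}

\begin{proposition}\label{prop:stab}
Let the support be finite and $v\le1/4000$. Every zigzag satisfies
$\E[Z(X)-\rho(X)/2]\ge(1-\varphi(60w))L$.
\end{proposition}
\begin{proof}
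Let $h$ go at unit speed through the endpoints of the legs that are not thin, in
order, and then stop. Its step to the endpoint of leg $i$ takes at most $\ell_i$.
For $x$ in leg $j$ we have
\[
Z(x)=\sum_{i<j}\ell_i+(y_{j-1}+|x|),\qquad \ell_i\ge\ell_{i-1},\qquad
y_{j-1}+|x|\ge\ell_{j-1}.
\]
In particular $\rho\le Z$. If $x$ is not close, then leg $j$ is not thin, and $h$
reaches $x$ by time $Z(x)-\rho(x)$.

If $x$ is close, then by time $Z(x)-\rho(x)$ the path $h$ has visited the
endpoints of all legs $i<j$ that are not thin. Take the last of them on the side
of $x$, or the origin if there is none. Adding the defining inequalities for $x$
and for the thin legs in between on that side, we see that this point is within
$30w\rho(x)$ of $x$.

The time $t(x)=Z(x)-\rho(x)/2$ is at least $\rho(x)/2$. So
Proposition~\ref{prop:miss} applies with $u=60w$.
\end{proof}

Since $Z-24w\rho=(1-48w)Z+48w(Z-\rho/2)$ and $\E Z(X)\ge L$, the last two
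propositions give the hypothesis of Proposition~\ref{prop:avg} with
$\delta=48w\,\varphi(60w)$. Thus, for $v\le1/4000$,
\begin{equation}\label{eq:low}
1-R_F/L\le48w\,\varphi(60w)+18v^2 .
\end{equation}
Here $w\le1.001v$ and $60w\le\sqrt v$. The right side is therefore at most
$4000v^{3/2}$ for symmetric laws, and at most $1300v/\ln(1/v)$ in general. For
$v>1/4000$ both expressions exceed $18v$, so they still bound $1-R_F/L$, by
Theorem~\ref{th:slow}.

We now give matching examples, for $v\le1/16$. Their laws are described by
weights, since normalization does not affect $R_F/L$.

\paragraph{A symmetric example with three distances.}
We place a small weight just beyond the first turning point. It is too small to
justify a longer first leg or an early return, but the slow player has time to
close the gap herself. Put
\[
\varepsilon=\sqrt v,\qquad N=1/\varepsilon\ge4,\qquad \delta=\varepsilon/8,
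\qquad \beta=v/16 .
\]
Give the distances $1$, $1+\delta$, $N$ the weights $1$, $\beta$, $\varepsilon$,
each split equally between the two sides. By the discussion of \eqref{eq:bid}, an
optimal search comes from a set $B$ of distances that contains $N$. The costs of
$\{N\}$, $\{1+\delta,N\}$ and $\{1,1+\delta,N\}$ exceed the cost of $\{1,N\}$ by
\begin{gather*}
N-1-2(\beta+\varepsilon),\qquad
\delta(1+2\varepsilon)-\beta(N+1-\delta),\\
2\varepsilon(1+\delta)-\beta(N-1-\delta)
\end{gather*}
respectively. All three are positive, as $2\beta N=\delta$. So the zigzag through
$1,-N,N$ is optimal. Its weighted cost is $4+2\varepsilon+\beta(N+3+\delta)<5$,
and it reaches $1+\delta$ only at time $t^*=2N+3+\delta$.

Let the fast player follow this zigzag and drop one marker at $1$, at time $1$.
The slow player waits until time $4$. She then walks $\delta$ forward, $2\delta$
backward and $\delta$ forward, and stops. If she finds the marker, she keeps
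going in the same direction. The agents at $\pm1$ and $-1-\delta$ are met before
time $4$. The walk ends at time $4+N/2\le N+2$, so the agents at $\pm N$ are not
delayed.

Both agents at $1+\delta$ find the marker by time $4+3N/8$. At time
$t^*-\varepsilon$ they would have walked on for at least $N$ time units, to a
position at most $1-\varepsilon$. The fast player is then at
$1+\delta-\varepsilon$, so he has already met them. The weighted saving is at
least $\beta\varepsilon/2=v^{3/2}/32$, a fraction of at least $v^{3/2}/160$.

\paragraph{An example with unequal sides.}
Put $\delta=v/8$ and give weight $1$ to the point $\delta$. On the negative side,
let $(-\infty,-r)$ have weight $H(r)=\min(1/\delta,1/r)$ for $0\le r<1$, and
weight $H(r)=0$ for $r\ge1$. The negative side contributes $1+\ln(1/\delta)$ to
the weighted sum of $|x|$. A searcher who goes as far as $-r$ before visiting
$\delta$ has a weighted delay of at least $2r+2(r+\delta)H(r)\ge2$. So the zigzag
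through $-1,\delta$ is optimal, with weighted cost
$3+\delta+\ln(1/\delta)\le3\ln(1/v)$.

Let the fast player drop one marker at the origin and follow this zigzag. The
slow player makes the same walk as before, with the new $\delta$, during
$[0,1/2]$. The agents at $\delta$ find the marker by time $3/8$ and are met by
time $2-v$, which saves at least $v$. The agents at $-d$ are met on the first
leg, at times $T_\omega=d-\omega g(T_\omega)$. By \eqref{eq:twins} their total
weighted loss is at most $v^2(1+\ln(8/v))/(1-v^2)\le v/2$. The net saving is thus
a fraction of at least $v/(6\ln(1/v))$. Together with \eqref{eq:low}, the two
examples prove our main result.

\begin{theorem}\label{th:fast}
For every $v\in(0,1)$,
\begin{align*}
R_F&\ge\bigl(1-4000\,v^{3/2}\bigr)L&&\text{for every symmetric law},\\
R_F&\ge\Bigl(1-\frac{1300\,v}{\ln(1/v)}\Bigr)L&&\text{for every law}.
\end{align*}
For each $v\le1/16$ there is a symmetric law with three distances for which
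$R_F\le(1-v^{3/2}/160)L$, and a law for which
$R_F\le\bigl(1-v/(6\ln(1/v))\bigr)L$. One marker is enough in both cases.
\end{theorem}

Comparing with Theorems~\ref{th:none} and~\ref{th:slow}, we can separate the
effect of the markers from that of the motion, and decide who should carry them.

\begin{corollary}
As $v\to0$, the supremum of $1-R_F/R_0$ is $\Theta(v^{3/2})$ over symmetric laws
and $\Theta(v/\ln(1/v))$ over all laws. There is an absolute constant $v_0>0$ such
that $R_S<R_F$ for all $v<v_0$ and all symmetric laws.
\end{corollary}

\paragraph{When the markers are useless.}
It remains to explain why this gain does not appear in \cite{LC}. The reason is
that it needs starting points of probability $O(v)$. The proof freezes one player
during a detour of the other, a device used in \cite{LA16} to compare dropping
times.

\begin{theorem}\label{th:useless}
If every point of the support has probability at least $4v/(1+v)$, then
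$R_F=R_0$. For each $v\le10^{-7}$ there is a symmetric law on six points, each of
probability at least $v/50$, for which $R_F<R_0$.
\end{theorem}
\begin{proof}
Take a strategy of finite cost. For each agent $i$, of probability
$p_i\ge2v/(1+v)$, define times $s_i\le\tau_i$ as in \eqref{eq:s}, now in the
ordinary clock, and put $\Delta_i=\tau_i-s_i$. The agent is not met before
$\tau_i$, and at time $s_i$ it is within $v\Delta_i$ of $f(s_i)$.

Let both players follow their default paths, without markers, with one
interruption at each time $s_i$ of the original schedule. During it the slow
player stands still, while the fast player goes a distance $v\Delta_i$ towards
agent $i$ and returns. This advances the meeting with agent $i$ by at least
$(1-v)\Delta_i$ and delays every other meeting by at most $2v\Delta_i$. The
expected time changes by at most
\[
\sum_i\Delta_i\bigl(2v(1-p_i)-(1-v)p_i\bigr)
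=\sum_i\Delta_i\bigl(2v-(1+v)p_i\bigr)\le0 .
\]
So $R_0\le R_F$, and the reverse inequality is clear.

For the second statement take the example with three distances. Its least
probability is $\beta/(2(1+\beta+\varepsilon))\ge v/50$. For $v\le10^{-7}$ we have
$v^{3/2}/160>18v^2$, and Theorems~\ref{th:none} and~\ref{th:fast} give $R_F<R_0$.
\end{proof}

\end{document}
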